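# Linear-Time Scheduling for Energy-Efficient Wirelessly-Powered Networks: A Sharp Load Threshold under Independent Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wirelessly-powered communication network (WPCN), an energy access point (E-AP) charges battery-operated nodes that relay data over interfering links. The controller of Movahednasab et al. comes within $O(1/V)$ of the minimum average energy with backlog $O(V)$, but in every slot it solves a max-weight problem that is NP-hard in general. We keep their model, with i.i.d. slots and finitely many power levels, and study how much computation this guarantee needs.

Let $K$ be the ratio of the total harvested power to the smallest transmit power. If the interference-free link rates fade independently and the load is below $1/(1+K)$, then $O(L)+V^{o(1)}$ rate evaluations per slot suffice on $L$ links, for any interference pattern. At any load below one, $L^{O(V)}$ evaluations suffice if the rates depend only on independent channel states local to the active links.

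The threshold and the order of the exponent are both sharp for black-box controllers whose guarantees hold at every horizon with polynomial backlog. Without independence, such controllers can need exponentially many evaluations at any load. With an exact search and no independence assumption, we also remove the factor of the number of nodes from the constant in the original guarantee.

## I. Introduction

Radio-frequency energy transfer allows one access point to sustain a network of devices whose batteries cannot be replaced. The controller of such a network decides when to charge, where to point the energy beam, which links to activate and how to route the data. Movahednasab et al. [1] treat these decisions jointly through Lyapunov optimization [2]. Their Theorem 1 shows that their policy, EECW, respects the batteries, has an energy gap of at most $\mathcal B_2/V$, and has average backlog $O(V)$. The constant $\mathcal B_2$ is linear in the number of nodes. Moreover, the policy solves a max-weight problem [3] in each slot. With a $\gamma$-approximate solver, the guarantee described in [1, Sec. V-B] is in terms of the arrival rates $\boldsymbol\lambda/\gamma$, so energy optimality can be lost.

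Several studies reduce the backlog of such controllers under additional structure, for downlinks [4] and for energy harvesting networks [5], [6]. In general, however, a backlog inversely proportional to the gap is unavoidable, even on one fading link [7]. Lyapunov controllers have also been developed for fair energy transfer [8] and for wirelessly-powered edge computing [9].

The cost of scheduling has mostly been studied without energy transfer. Max-weight scheduling is hard to approximate under general interference, although geometric graphs admit approximation schemes [10]. Low-complexity energy minimization within a constant factor is obtained in [11]. Randomized schedulers [12] retain full throughput, but their general delay bounds are exponential in the network size [13]. Shah, Tse and Tsitsiklis [14] show, under complexity assumptions, that high throughput, polynomial backlog and polynomial computation cannot be combined in general networks.

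In this work, we show that the limited energy supply of a WPCN changes this picture. Energy balance bounds the average number of active links by a number $K$ that does not grow with the network. Using this fact, we strengthen [1, Theorem 1] in three ways.

1. If the interference-free rates are independent across links and the load is below $1/(1+K)$, it suffices to search among the $O(\log V/\log\log V)$ individually best links. Scheduling then takes time linear in $L$.
2. If the rates depend only on independent channel states local to the active links, then at any load below one it suffices to search over sets of $O(V)$ links. This is polynomial in $L$ for each $V$.
3. With the exact search of [1], no independence is needed, and $\mathcal B_2$ is replaced by a smaller constant that depends only on per-node bounds and the total harvested power. The same constant appears in the first two results.

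All bounds hold at every finite horizon, and no data is dropped. The orders $[O(1/V),O(V)]$ are those of [1]. For controllers that access the interference model as a black box, we also prove that the threshold in the first result cannot be raised, that the exponent in the second has the right order, and that independence cannot be omitted.

Unlike [10]–[13], we obtain a vanishing energy gap and polynomial backlog together, with no restriction on the interference graph. Our Lyapunov function is a shifted version of the one in [1]. The analysis of the first search adapts the threshold argument for prophet inequalities due to Samuel-Cahn [15]. That of the second uses the concentration of configuration functions [16]. The lower bounds hide large feasible sets from an oracle, a standard device [17], and extract such sets from a good controller, as in [14].

Section II gives the model. Section III presents the policy and its performance, and Section IV the lower bounds. Section V discusses implementation, and Section VI concludes. The proofs are in the appendices.

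*Notation:* We write $[z]^+=\max\{z,0\}$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise. A link is *active* in a power vector $\mathbf p$ if $p_l>0$, and $|\mathbf p|$ is the number of active links.

## II. System Model

We use the model of [1] with unit slot length. There are $N$ nodes, $L$ directed data links, $S$ streams, and an E-AP with $M$ antennas and peak power $P$. Node $n$ keeps a queue for stream $s$ if it is not the destination of $s$ but has a path to it. A stream is forwarded only to such nodes or to its destination, where it leaves the network. Sums over $(n,s)$ range over these queues.

The channel state $\omega(t)$ consists of the data channel $\mathbf g(t)$ and the energy channels $\mathbf h_n(t)$. The controller observes it at the start of slot $t$. The external arrivals $A_{n,s}(t)$ have means $\boldsymbol\lambda=(\lambda_{n,s})$. The pairs of channel states and arrivals are i.i.d. over slots.

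**Data and Energy Transmission.** The data powers form a vector $\mathbf p$ in a finite set $\Pi$ that is closed under switching links off. Each link has at most $q$ nonzero power levels, all at least $p_{\min}>0$. Link $l$ divides a rate of at most $R_l(\mathbf p,\mathbf g)$ among the streams. We use two consequences of the assumptions in [1]:

$$0\le R_l(\mathbf p,\mathbf g)\le\delta p_l, \tag{1}$$

$$R_l(\mathbf p,\mathbf g)\ \text{does not decrease when another link is switched off.} \tag{2}$$

Each slot is divided between data transmission and charging. If the E-AP spends energy $e$ with a unit beam $\mathbf w$, node $n$ receives $E_n=|\mathbf w\mathbf h_n^T|^2e$.

Let $H$ be an upper bound on $\sum_nE_n$ over all beams and channel states when $e=P$. Define

$$K=H/p_{\min}. \tag{3}$$

A physical channel cannot deliver more energy than is radiated, so $H$ can be taken at most $P$ however many nodes there are. With path loss it is much smaller.

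**Wireless Nodes.** Queues and batteries start empty and evolve as

$$U_{n,s}(t+1)=[U_{n,s}(t)-\mu^{\rm out}_{n,s}(t)]^++\mu^{\rm in}_{n,s}(t),\qquad B_n(t+1)=B_n(t)-\phi_n^{\rm out}(t)+\phi_n^{\rm in}(t). \tag{4}$$

Here $\mu^{\rm in}_{n,s}$ includes the external arrivals. The transmit energy must satisfy the battery constraint $\phi_n^{\rm out}(t)\le B_n(t)$, and the stored energy satisfies $0\le\phi_n^{\rm in}(t)\le E_n(t)$.

As in [1], a constant $\phi$ bounds $\phi_n^{\rm out}$ and $E_n$. We let $\mu$ bound the total inflow $\sum_s\mu^{\rm in}_{n,s}$ of a node. In the notation of [1], one may take $\mu=S\mu_{\max}$.

**Network Controller.** A policy is stabilizing if its time-averaged expected total backlog is bounded. Let $E^{\rm opt}(\boldsymbol\lambda)$ be the infimum of the long-run average E-AP energy over stabilizing policies that obey the battery constraint.

The *outcome* of an action is the triple $(e,\mathbf x,\mathbf b)$. Here $e$ is the E-AP energy, $x_{n,s}$ is the data scheduled out of queue $(n,s)$ minus the data scheduled into it over links, and $b_n=E_n-\phi_n^{\rm out}$. An action is *pure* if it spends the whole slot idling, sending data, or charging at power $P$. Every outcome is a convex combination of outcomes of pure actions.

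A *rule* chooses a pure action as a randomized function of $\omega$. Let $\mathcal A$ be the closure of the set of mean outcomes of rules. It is compact and convex. For $\boldsymbol\lambda\ge\mathbf 0$, define

$$E^\star(\boldsymbol\lambda)=\min\{e:(e,\mathbf x,\mathbf b)\in\mathcal A,\ \mathbf x\ge\boldsymbol\lambda,\ \mathbf b\ge\mathbf 0\}. \tag{5}$$

The capacity region $\Lambda$ is the set on which (5) is feasible. It is compact, convex and closed under lowering rates. On $\Lambda$, the function $E^\star$ is convex, is at most $P$, and vanishes at $\mathbf 0$. The *load* of $\boldsymbol\lambda$ is

$$\rho(\boldsymbol\lambda)=\inf\{z>0:\boldsymbol\lambda/z\in\Lambda\}.$$

We have $E^\star\le E^{\rm opt}$. Indeed, the expected outcome of any policy, averaged over $T$ slots, lies in $\mathcal A$. By (4), it satisfies $\mathbf b\ge\mathbf 0$ and $\mathbf x\ge\boldsymbol\lambda-\mathbb E\{\mathbf U(T)\}/T$. For a stabilizing policy, $\mathbb E\{\mathbf U(T)\}$ is bounded along a subsequence, and any limit point along it is feasible in (5).

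**Fading Conditions.** Parts of the analysis use one of the following conditions. Neither restricts the energy channels.

- **(A1)** The interference-free rates are independent across links. That is, the $L$ lists that give the rates of a link at each of its power levels, with all other links off, are mutually independent. The interference may be arbitrarily correlated.
- **(A2)** There are independent variables $\xi_1,\dots,\xi_I$, and each link $l$ has a set $\mathcal D_l$ of at most $d_1$ indices. For each $\mathbf p\in\Pi$, the rates are functions of the variables indexed by the sets $\mathcal D_l$ of the active links, and each index lies in at most $d_2$ of these sets. We write $d=d_1d_2\ge1$.

Static channels satisfy both conditions. The rate function in [1, Eq. (4)] with independent link gains also satisfies both, with $d=1$.

As another example, suppose that the gains between node pairs are independent, that rates depend on the signal-to-interference-plus-noise ratio, and that each node serves one link at a time. Then (A2) holds with $d=2$. To see this, let $\xi_n$ contain the gains between node $n$ and the lower-numbered nodes, and let $\mathcal D_l$ be the endpoints of $l$.

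## III. The Proposed Control Policy

We call the policy *sparse EECW*. It has a parameter $V>0$ and an integer parameter $k\ge1$. Following [1], with a constant shift, define the imbalance indicators and the Lyapunov function

$$Z_n(t)=\sum_sU_{n,s}(t)+2\delta\big(\phi-B_n(t)\big),\qquad \mathcal L(t)=\tfrac12\sum_{n,s}U_{n,s}(t)^2+\tfrac12\sum_nZ_n(t)^2.$$

Let $y_{n,s}=U_{n,s}+Z_n$, with $y_{n,s}=0$ at the destination of $s$. The *gain* of an action $a$ with outcome $(e,\mathbf x,\mathbf b)$ is

$$G(a)=\sum_{n,s}y_{n,s}x_{n,s}+2\delta\sum_nZ_nb_n-Ve. \tag{6}$$

In each slot the policy takes the following steps.

**Data routing.** For a link $l$ from $n$ to $n'$, let $W_l=\max_s[y_{n,s}-y_{n',s}]^+$, where $s$ ranges over the streams that $l$ may carry. If there are none, let $W_l=0$. An active link gives its whole rate to a maximizing stream. Its value under $\mathbf p$ is

$$v_l(\mathbf p)=W_lR_l(\mathbf p,\mathbf g)-2\delta Z_np_l.$$

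Write $v(\mathbf p)=\sum_lv_l(\mathbf p)$. Let $X_l\ge0$ be the largest value of $v_l$ when all other links are off.

**Data link scheduling.** Maximize $v(\mathbf p)$ over one of the following families.

- *Full search:* all of $\Pi$.
- *Shortlist search:* the vectors in $\Pi$ whose active links are among the $k$ links with the largest $X_l$. Ties in this ranking are broken by index.
- *Size-$k$ search:* the vectors in $\Pi$ with $|\mathbf p|\le k$.

Then switch off every link with $v_l(\mathbf p)\le0$.

**Energy link scheduling.** As in [1], use a principal eigenvector to find the beam that attains

$$Y=P\Big(2\delta\max_{\|\mathbf w\|=1}\sum_nZ_n|\mathbf w\mathbf h_n^T|^2-V\Big).$$

**Data/energy time sharing.** If $Y>v(\mathbf p)$, charge at power $P$ for the whole slot. Otherwise use $\mathbf p$ for the whole slot, which means idling if $\mathbf p=\mathbf 0$.

**Queue and battery update.** Store $\phi_n^{\rm in}=\min\{E_n,\ Z_n/(2\delta)-\phi\}$ and apply (4).

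By (2), the link values have the following property, which we use throughout:

$$\text{switching links off does not decrease }v_l\text{ for any link that stays active.} \tag{7}$$

Thus the last part of the scheduling step preserves optimality within the family and leaves $v_l>0$ on every active link. The selected action has gain $\Gamma=\max\{Y,v(\mathbf p)\}\ge0$. Any pure data action with powers $\mathbf p'$ has gain at most $v(\mathbf p')$, and any pure charging action has gain at most $Y$.

### A. Discussion of the Policy

The two restricted searches can be very poor approximations to max-weight. With $L$ non-interfering links of equal value, they collect only a fraction $k/L$ of the maximum. The usual analysis of approximate schedulers therefore gives little.

However, the drift argument only needs a comparison with rules that obey energy balance. Define the *activity* $\nu(a)$ of a pure action to be $1$ for charging and $|\mathbf p|$ otherwise. Set $\mathbf p=\mathbf 0$ when charging. Checking the three types of pure action gives

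$$|\mathbf p|\le\frac{Ke}{P}-\frac{\sum_nb_n}{p_{\min}},\qquad \nu(a)=|\mathbf p|+\frac eP. \tag{8}$$

A rule with $\mathbb E\{\mathbf b\}\ge\mathbf 0$ therefore activates at most $K$ links on average. If it also has $\mathbb E\{e\}\le\rho P$, its mean activity is at most $(1+K)\rho$. This is less than one exactly when $\rho<1/(1+K)$.

Such a rule may still activate many links in rare slots. The fading conditions serve to bound what those slots can contribute.

### B. Performance Analysis of the Policy

The first two lemmas hold for all three searches. Define

$$D=\mu+2\delta\phi,\qquad \mathcal B=\min\{ND^2,\ 4\delta HD\}.$$

**Lemma 1.** In every slot, $Z_n\ge2\delta\phi$ for all $n$. If node $n$ transmits stream $s$, then $U_{n,s}>2\delta\phi$ and $B_n>\phi$. Hence no queue underflows and the battery constraint holds.

*Proof.* The proof is in Appendix A.

**Lemma 2.** Let $\boldsymbol\lambda\in\Lambda$. Then

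$$\mathcal L(t+1)-\mathcal L(t)+Ve(t)\le\sum_{n,s}y_{n,s}(t)A_{n,s}(t)-\Gamma(t)+\Xi(t), \tag{9}$$

where $\frac1T\sum_{t<T}\mathbb E\{\Xi(t)\}\le\mathcal B$ for every $T\ge1$.

*Proof.* The proof is in Appendix B.

The next two lemmas are the main steps. In both, the queues and batteries are fixed, expectations are over the channel state and the randomization of a rule, and $\bar\Gamma=\mathbb E\{\Gamma\}$.

**Lemma 3.** Assume (A1) and use the shortlist search. Let $\sigma\in(0,1)$ and $m=\ln(1/\sigma)$. There is a finite $\theta\ge0$ such that every rule satisfies

$$\mathbb E\{G(a)\}\le\Big(1+\frac{(1+m)m^k}{(k+1)!}\Big)\bar\Gamma+\theta\big(\mathbb E\{\nu(a)\}-1+\sigma\big).$$

*Proof.* The proof is in Appendix C.

**Lemma 4.** Assume (A2) and use the size-$k$ search with $k\ge2d$. Every rule, with $\mathbf p$ denoting its random power vector, satisfies

$$\mathbb E\{G(a)\}\le\Big(1+\frac{5\,\mathbb E\{|\mathbf p|\}}{k}+3d\,e^{-k/(2d)}\Big)\bar\Gamma.$$

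*Proof.* The proof is in Appendix D.

We can now state the main result. It assumes a slack $\epsilon$ in every queue, which is the form of the interior condition used in the proof of [1, Theorem 1].

**Theorem 1.** Suppose that $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$, and let $\rho=\rho(\boldsymbol\lambda+\epsilon\mathbf 1)$. Consider any one of the following cases.

**(a)** The full search is used. Set $\eta=0$.

**(b)** Condition (A1) holds, $\rho<1/(1+K)$, and the shortlist search is used. With $\sigma=\frac12(1-(1+K)\rho)$ and $m=\ln(1/\sigma)$, the parameter $k$ satisfies

$$\eta:=\frac{(1+m)m^k}{(k+1)!}\le\sigma.$$

**(c)** Condition (A2) holds, $\rho<1$, and the size-$k$ search is used. The parameter $k\ge2d$ satisfies

$$\eta:=\frac{5K}{k}+3d\,e^{-k/(2d)}\le1-\rho.$$

Let $\zeta=0$ in case (a) and $\zeta=\eta P/(1-\rho)$ otherwise. Then sparse EECW obeys the battery constraint, and for every $T\ge1$,

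$$\frac1T\sum_{t=0}^{T-1}\mathbb E\{e(t)\}\le E^\star(\boldsymbol\lambda)+\frac{\mathcal B}{V}+\zeta, \tag{10}$$

$$\frac1T\sum_{t=0}^{T-1}\sum_{n,s}\mathbb E\{U_{n,s}(t)\}\le\frac{V\big(E^\star(\boldsymbol\lambda+\epsilon\mathbf 1)+\zeta\big)+\mathcal B}{\epsilon}. \tag{11}$$

*Proof.* The proof is in Appendix E.

Since $E^\star\le E^{\rm opt}$, case (a) gives the bounds of [1, Theorem 1] with $\mathcal B$ in place of $\mathcal B_2$. Letting $V\to\infty$ also shows that $E^\star(\boldsymbol\lambda)=E^{\rm opt}(\boldsymbol\lambda)$ under the slack assumption.

The constant of [1] satisfies $\mathcal B_2>N(S\mu_{\max}+2\delta\phi)^2$. Taking $\mu\le S\mu_{\max}$, we obtain

$$\frac{\mathcal B_2}{\mathcal B}>\max\Big\{1,\ \frac{ND}{4\delta H}\Big\}.$$

For a given energy gap, the backlog bound improves by this ratio. It is of order $N$ when $\mu$, $\delta$, $\phi$ and $H$ are fixed.

The condition $\rho<1$ in case (c) excludes no arrival vector covered by case (a), since it holds once $\epsilon$ is reduced. Similarly, if $\rho(\boldsymbol\lambda)<1/(1+K)$, the load condition in case (b) holds for small $\epsilon$, because $\rho(\cdot)$ is sublinear.

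## IV. Limits on Low-Complexity Control

A *query* submits a power vector and returns whether it belongs to $\Pi$ and, if so, its rates in the current slot. A *black-box controller* accesses $\Pi$ and the rate functions only through queries, and the vector it activates counts as a query. It may be randomized, know all other parameters and statistics, and use unlimited memory and computation. Sparse EECW is a black-box controller.

For $\bar U\ge1$, call a controller *$(\zeta,\bar U)$-efficient* on a network if, at every horizon $T$, its expected average energy is at most $E^{\rm opt}(\boldsymbol\lambda)+\zeta$ and its expected average total backlog is at most $\bar U$.

**Theorem 2.** Fix $K>0$, $P\ge K$ and $\rho_0\in(0,1)$. There is a constant $c>0$ for which the statements below hold. All networks in them consist of $L$ node-disjoint links with deterministic arrivals, and satisfy

$$H=K,\qquad p_{\min}=\delta=1,\qquad q,\mu,\phi\le2,\qquad \rho\big(\boldsymbol\lambda+(c/L)\mathbf 1\big)\le\rho_0.$$

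1. Let $\rho_0>1/(1+K)$. For every integer $r\ge1$ and infinitely many $L$, there is a family of networks with static channels such that any black-box controller that is $(c/r,\bar U)$-efficient on the whole family needs, in the worst case, at least
$$\frac{c}{r\bar U}\Big(\frac{cL}{r}\Big)^r$$
queries in a slot.

2. Let $\rho_0>1/(1+K)$, with $K$ and $P$ rational. Consider static networks in which $\Pi$ is given explicitly by a conflict graph on link–level pairs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm that takes such a network and $\zeta$ as input is $(\zeta,\mathrm{poly}(L,1/\zeta))$-efficient while using $\mathrm{poly}(L,1/\zeta)$ time for preprocessing and for each slot.

3. Let $\rho_0>1/(1+K)$. For all large even $L$, there is a family of networks satisfying (A1) such that any black-box controller that is $(\infty,\bar U)$-efficient on the whole family needs, in the worst case, at least $c\,2^{cL}/\bar U$ queries in a slot.

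4. If (A1) is not required, the conclusion of part 3 holds for every $\rho_0\in(0,1)$.

*Proof.* The proof is in Appendix F.

Static channels satisfy both (A1) and (A2). Part 1 therefore shows that the threshold in Theorem 1(b) cannot be raised. On the same networks, Theorem 1(c) attains the gap $c/r$ with backlog $O(rL)$ and $L^{O(r)}$ queries, so its exponent has the right order.

Part 2 shows that hardness above the threshold persists when the interference model is explicit. Part 3 shows that (A2) cannot be replaced by (A1) in Theorem 1(c), even if energy is ignored. Part 4 shows that (A1) cannot be omitted from Theorem 1(b).

## V. Implementation

### A. Complexity of the Proposed Policy

**Corollary 1.** Fix $K$, $P$, $\rho$, $q$ and, in case (c), $d$. In cases (b) and (c) of Theorem 1, $k$ can be chosen independently of $N$, $L$, $S$ and $M$ so that the energy gap is at most $(\mathcal B+1)/V$ and the average backlog is at most $(VP+\mathcal B+1)/\epsilon$. As $V\to\infty$:

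- in case (b), $k=O(\log V/\log\log V)$, and scheduling takes $qL+V^{o(1)}$ queries per slot;
- in case (c), $k=O(V)$, and scheduling takes $(qL+1)^{O(V)}$ queries per slot.

*Proof.* Take the least $k$ that satisfies the conditions of Theorem 1 and gives $\zeta\le1/V$. In case (b), $\eta\le(1+m)(em/k)^k$, which gives the stated order of $k$. Computing all $X_l$ takes at most $qL$ queries, and the shortlist supports at most $(q+1)^k$ vectors. In case (c), $\eta=O(1/k)$, and at most $(qL+1)^k$ vectors have $k$ or fewer active links. ∎

Each of these queries involves at most $k$ links, and the shortlist is found by linear-time selection. The remaining work is the same as in [1]: updating the queues and routing weights, and computing one principal eigenvector of an $M\times M$ matrix.

### B. Choice of the Parameters

The policy does not use the channel or arrival distributions. An upper bound on the load is needed only to choose $k$.

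At half the threshold load, $\sigma=1/4$, and $k=8$ gives $\eta<10^{-4}$. With on–off transmitters, the shortlist search then examines at most $256$ vectors, whatever the size of the network.

To illustrate the size of $K$, take the node distances in the simulations of [1], with $P=4$ W and $M=20$. Assume non-fading free-space energy links at 2.4 GHz and on–off transmitters of 1 mW. The bound $H=P\sum_n\|\mathbf h_n\|^2$ gives $K\approx1.7$, so the threshold load is about $0.37$.

## VI. Conclusion

We studied the computation needed to run a multi-hop WPCN near its minimum energy. With independent interference-free rates and load below $1/(1+K)$, a linear-time scheduler attains the $[O(1/V),O(V)]$ guarantee of [1] under arbitrary interference. Above this load and under (A2), the worst-case query cost of that guarantee at every horizon is $L^{\Theta(V)}$, for fixed large $V$ and growing $L$. We also removed the factor $N$ from the constant in the guarantee. The results do not settle the case of load exactly $1/(1+K)$.

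## Appendix A: Proof of Lemma 1

Let $z_0=2\delta\phi$, so that $Z_n(0)=z_0$. Suppose that $Z_n(t)\ge z_0$ for all $n$. Then all $y_{n,s}$ are nonnegative, and $0\le\phi_n^{\rm in}\le E_n$.

Let $l$ be an active link out of $n$ that carries stream $s$. Since $v_l>0$, inequality (1) gives $W_l>2Z_n$. Also, $W_l\le y_{n,s}=U_{n,s}+Z_n$. Hence

$$U_{n,s}>Z_n\ge z_0,\qquad 2\delta(B_n-\phi)=\sum_{s'}U_{n,s'}-Z_n>0.$$

Write $\mu_n^{\rm in}$ and $\mu_n^{\rm out}$ for the total inflow and outflow of the queues of node $n$. We have $\phi_n^{\rm out}\le\phi$ and $\mu_n^{\rm out}\le\delta\phi_n^{\rm out}\le\delta\phi$. So the battery and the queues suffice for the chosen action.

In a data or idle slot,

$$Z_n(t+1)=Z_n(t)+\mu_n^{\rm in}-\mu_n^{\rm out}+2\delta\phi_n^{\rm out}\ge Z_n(t). \tag{12}$$

In a charging slot,

$$Z_n(t+1)=\max\{Z_n(t)-2\delta E_n,\ z_0\}+\mu_n^{\rm in}. \tag{13}$$

In both cases $Z_n(t+1)\ge z_0$, which completes the induction. ∎

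## Appendix B: Proof of Lemma 2

We show that the contribution of node $n$ to $\mathcal L(t+1)-\mathcal L(t)$ is at most

$$\sum_sy_{n,s}(A_{n,s}-x_{n,s})-2\delta Z_nb_n+\Xi_n \tag{14}$$

for a suitable $\Xi_n$. Summing over $n$ and using (6) then gives (9) with $\Xi=\sum_n\Xi_n$. By Lemma 1, each queue changes by exactly $A_{n,s}-x_{n,s}$.

*Data or idle slot.* Put $f=\delta\phi_n^{\rm out}$ and expand the squares using (12). The first-order terms are those in (14). The second-order terms are at most

$$\tfrac12(\mu_n^{\rm in})^2+\tfrac12(\mu_n^{\rm out})^2+\tfrac12(\mu_n^{\rm in}+2f-\mu_n^{\rm out})^2\le\tfrac12(\mu_n^{\rm in})^2+\tfrac12(\mu_n^{\rm in}+2f)^2=:\Xi_n,$$

where we used $0\le\mu_n^{\rm out}\le f$.

*Charging slot.* Put $h=2\delta E_n\le z_0$ and $j=\min\{h,Z_n-z_0\}$. We claim that

$$\tfrac12(Z_n-j)^2-\tfrac12Z_n^2\le-Z_nh+z_0h.$$

If $j=h$, this follows from $h\le z_0$. If $j=Z_n-z_0$, the left side minus the right side equals $j(h-z_0-j/2)\le0$.

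By (13), the arrivals add at most $Z_n\mu_n^{\rm in}+\frac12(\mu_n^{\rm in})^2$ to the imbalance term of $\mathcal L$. They add at most $\sum_sU_{n,s}A_{n,s}+\frac12(\mu_n^{\rm in})^2$ to the queue terms. Thus (14) holds with

$$\Xi_n=(\mu_n^{\rm in})^2+4\delta^2\phi E_n.$$

*Averaging.* In both cases $\Xi_n\le D^2$, which gives the bound $ND^2$. In both cases we also have

$$\Xi_n\le\mu\,\mu_n^{\rm in}+2(\mu+\delta\phi)\delta\phi_n^{\rm out}+4\delta^2\phi E_n. \tag{15}$$

To sum (15) over the nodes, we use three facts.

- In every slot $\sum_nE_n\le H$. Since the batteries start empty, the time average of $\sum_n\phi_n^{\rm out}$ is also at most $H$.
- By (1), $\sum_n\mu_n^{\rm in}\le\sum_{n,s}A_{n,s}+\delta\sum_n\phi_n^{\rm out}$.
- Every pure action satisfies $\sum_{n,s}x_{n,s}+\delta\sum_nb_n\le\delta H$, and so does every point of $\mathcal A$. Hence $\boldsymbol\lambda\in\Lambda$ implies $\sum_{n,s}\lambda_{n,s}\le\delta H$.

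The expected time average of $\Xi$ is therefore at most $\delta H(4\mu+6\delta\phi)\le4\delta HD$. ∎

## Appendix C: Proof of Lemma 3

Let $X^\star=\max\{Y,X_1,\dots,X_L\}\ge0$. The shortlist contains the best single link, so $\Gamma\ge X^\star$. Define

$$\theta=\min\{z\ge0:\Pr\{X^\star\le z\}\ge\sigma\}.$$

Then $\Pr\{X^\star\le\theta\}\ge\sigma$ and $\Pr\{X^\star\ge\theta\}\ge1-\sigma$. Let $\iota$ be the indicator of the event $\{X^\star\ge\theta\}$, and let

$$\Delta=\sum_{l\text{ outside the shortlist}}[X_l-\theta]^+.$$

*Step 1: a pointwise bound.* We claim that every pure action satisfies

$$G(a)-\theta\nu(a)\le\Gamma-\theta\iota+\Delta. \tag{16}$$

For idling, this follows from $\Gamma\ge X^\star\ge\theta\iota$. For charging, it follows from $G(a)\le Y\le\Gamma$ and $\nu(a)=1$.

For a data action with powers $\mathbf p$, let $\mathbf p'$ be obtained by switching off the links outside the shortlist. By (7), $v_l(\mathbf p)\le X_l$ for each removed link, and $v_l(\mathbf p)\le v_l(\mathbf p')$ for each remaining link. Hence

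$$G(a)-\theta|\mathbf p|\le v(\mathbf p')-\theta|\mathbf p'|+\Delta.$$

If $\mathbf p'=\mathbf 0$, then (16) follows as for idling. Otherwise $v(\mathbf p')-\theta|\mathbf p'|\le\Gamma-\theta$, and (16) follows again.

Taking expectations in (16) gives

$$\mathbb E\{G(a)\}\le\bar\Gamma+\mathbb E\{\Delta\}+\theta\big(\mathbb E\{\nu(a)\}-1+\sigma\big). \tag{17}$$

*Step 2: the links outside the shortlist.* Let $J(z)$ be the number of links with $X_l>z$. Exactly $[J(z)-k]^+$ of them lie outside the shortlist, so

$$\Delta=\int_\theta^\infty[J(z)-k]^+\,dz.$$

Fix $z\ge\theta$ and put $\pi_l=\Pr\{X_l>z\}$. The $X_l$ are independent by (A1), and $\Pr\{J(z)=0\}\ge\sigma$. Therefore

$$\sum_l\pi_l\le m_z:=-\sum_l\ln(1-\pi_l)=-\ln\Pr\{J(z)=0\}\le m.$$

Using $[j-k]^+\le\binom j{k+1}$, independence, and $u\le(1+u)(1-e^{-u})$ for $u\ge0$, we obtain

$$\mathbb E\{[J(z)-k]^+\}\le\frac{m_z^{k+1}}{(k+1)!}\le\frac{(1+m)m^k}{(k+1)!}\,(1-e^{-m_z}).$$

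Finally, $1-e^{-m_z}=\Pr\{J(z)\ge1\}\le\Pr\{\Gamma>z\}$. Integrating over $z$ gives

$$\mathbb E\{\Delta\}\le\frac{(1+m)m^k}{(k+1)!}\,\bar\Gamma.$$

Substituting this in (17) proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We use the following known result. Let $J\ge0$ be a bounded function of independent variables $\xi_1,\dots,\xi_I$. Suppose that there are functions $J_i\le J$, with $J_i$ not depending on $\xi_i$, such that $\sum_i(J-J_i)^2\le dJ$. With $u=\mathbb E\{J\}$, we then have

$$\operatorname{Var}(J)\le du,\qquad \mathbb E\{e^{J/d}\}\le e^{2u/d}. \tag{18}$$

The first bound is the Efron–Stein inequality [16, Theorem 3.1]. The second is the case $s=1/d$ of the bound for weakly self-bounding functions [16, Theorem 6.19]:

$$\ln\mathbb E\{e^{s(J-u)}\}\le\frac{du\,s^2}{2(1-ds/2)},\qquad 0\le s<2/d.$$

*Step 1: a self-bounding function.* For $z>0$, define

$$J(z)=\max\{|\mathbf p|:\mathbf p\in\Pi,\ v_l(\mathbf p)>z\text{ for every active }l\},\qquad u(z)=\mathbb E\{J(z)\}.$$

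Let $J_i(z)$ be the same maximum over vectors in which no active link has $i\in\mathcal D_l$. By (A2), it does not depend on $\xi_i$.

Take a maximizer for $J(z)$, and let $c_i$ be the number of its active links with $i\in\mathcal D_l$. Switching those links off and using (7) gives $0\le J(z)-J_i(z)\le c_i$. Since $c_i\le d_2$ and $\sum_ic_i\le d_1J(z)$, the bounds (18) apply to $J(z)$.

Keeping only $\min\{J(z),k\}$ links of the maximizer also shows that

$$\Gamma\ge z\min\{J(z),k\},\qquad \Pr\{J(z)\ge1\}\le\Pr\{\Gamma>z\}. \tag{19}$$

The function $u$ is nonincreasing and vanishes for large $z$. Let $\theta=\inf\{z>0:u(z)\le k/4\}$.

*Step 2: levels below $\theta$.* Let $0<z<\theta$, so that $u=u(z)>k/4$. For $s\in[0,1]$ and $j\ge0$, we have $\min\{j,k\}\ge sj-s^2j^2/(4k)$. Take $s=k/(4u)$. By (18) and $k\ge2d$,

$$\mathbb E\{\min\{J(z),k\}\}\ge\frac k4-\frac k{64}\Big(1+\frac du\Big)\ge\frac{13k}{64}\ge\frac k5.$$

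By (19), $z\le5\bar\Gamma/k$. Hence $\theta\le5\bar\Gamma/k$.

*Step 3: levels above $\theta$.* Let $z>\theta$, so that $u=u(z)\le k/4$. For $j\ge0$, we have $[j-k]^+\le d\,e^{-k/d}(e^{j/d}-1)$. Thus (18) gives

$$\mathbb E\{[J(z)-k]^+\}\le d\,e^{-k/d}(e^{2u/d}-1)\le d\,e^{-k/(2d)}\min\{1,2u/d\}.$$

By the Cauchy–Schwarz inequality and the variance bound,

$$\Pr\{J(z)\ge1\}\ge\frac{u}{u+d}\ge\frac13\min\{1,2u/d\}.$$

Combining these bounds with (19) and integrating yields

$$\int_\theta^\infty\mathbb E\{[J(z)-k]^+\}\,dz\le3d\,e^{-k/(2d)}\,\bar\Gamma.$$

*Step 4: comparison with an arbitrary action.* For $\mathbf p\in\Pi$, let $j_{\mathbf p}(z)$ be the number of links with $v_l(\mathbf p)>z$. By (7), $j_{\mathbf p}(z)\le J(z)$.

The integral $\int_0^\infty\min\{j_{\mathbf p}(z),k\}\,dz$ is the sum of the $k$ largest positive values $v_l(\mathbf p)$, or of all of them if there are fewer. By (7), it is at most $\Gamma$. Therefore

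$$v(\mathbf p)\le\int_0^\infty j_{\mathbf p}(z)\,dz\le\Gamma+\theta|\mathbf p|+\int_\theta^\infty[J(z)-k]^+\,dz.$$

Charging and idling have gain at most $\Gamma$, so the right side bounds $G(a)$ for every pure action. Taking expectations and applying Steps 2 and 3 proves the lemma. ∎

## Appendix E: Proof of Theorem 1

Let $\boldsymbol\lambda'$ be either $\boldsymbol\lambda$ or $\boldsymbol\lambda+\epsilon\mathbf 1$. We first show that, in every state reached by the policy,

$$\bar\Gamma\ge\sum_{n,s}y_{n,s}\lambda'_{n,s}-V\big(E^\star(\boldsymbol\lambda')+\zeta\big). \tag{20}$$

Put $\boldsymbol\lambda''=(1+\eta)\boldsymbol\lambda'$. In all three cases $\eta\le1-\rho$, so $(1+\eta)\rho\le1$. Since $\boldsymbol\lambda'/\rho\in\Lambda$, we have $\boldsymbol\lambda''\in\Lambda$ and

$$E^\star(\boldsymbol\lambda'')\le(1+\eta)\rho P,\qquad E^\star(\boldsymbol\lambda'')\le E^\star(\boldsymbol\lambda')+\zeta. \tag{21}$$

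The first bound follows from convexity between $\mathbf 0$ and $\boldsymbol\lambda'/\rho$. The second is trivial in case (a). In the other cases it follows from convexity, because $\boldsymbol\lambda''=(1-\tau)\boldsymbol\lambda'+\tau\boldsymbol\lambda'/\rho$ with $\tau=\eta\rho/(1-\rho)\le1$.

Choose a sequence of rules whose mean outcomes converge to a minimizer of (5) for $\boldsymbol\lambda''$. The gain (6) is linear in the outcome, and $y_{n,s},Z_n\ge0$. Hence, along this sequence,

$$\lim\mathbb E\{G(a)\}\ge(1+\eta)\sum_{n,s}y_{n,s}\lambda'_{n,s}-V\big(E^\star(\boldsymbol\lambda')+\zeta\big). \tag{22}$$

By (8) and (21),

$$\limsup\mathbb E\{|\mathbf p|\}\le K,\qquad \limsup\mathbb E\{\nu(a)\}\le(1+K)(1+\eta)\rho.$$

In each case, the left side of (22) is at most $(1+\eta)\bar\Gamma$:

- In case (a), $G(a)\le\Gamma$ for every pure action.
- In case (b), $(1+K)(1+\eta)\rho\le(1-2\sigma)(1+\sigma)\le1-\sigma$, so the last term in Lemma 3 has a nonpositive limit superior.
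- In case (c), Lemma 4 gives the bound directly.

Dividing by $1+\eta$ and using $E^\star+\zeta\ge0$ proves (20).

The channel state and the arrivals in slot $t$ are independent of the queues and batteries at time $t$. Lemma 2 and (20) therefore give

$$\mathbb E\{\mathcal L(t+1)-\mathcal L(t)\}+V\mathbb E\{e(t)\}+\sum_{n,s}(\lambda'_{n,s}-\lambda_{n,s})\mathbb E\{y_{n,s}(t)\}\le V\big(E^\star(\boldsymbol\lambda')+\zeta\big)+\mathbb E\{\Xi(t)\}.$$

Average over $t=0,\dots,T-1$. By Lemma 1, $\mathcal L(T)\ge\mathcal L(0)$, so the telescoping term can be dropped. The choice $\boldsymbol\lambda'=\boldsymbol\lambda$ gives (10). The choice $\boldsymbol\lambda'=\boldsymbol\lambda+\epsilon\mathbf 1$ gives (11), since $y_{n,s}\ge U_{n,s}$ and $e(t)\ge0$. The battery constraint holds by Lemma 1. ∎

## Appendix F: Proof of Theorem 2

In all constructions, each link has its own transmitter, receiver and stream. Each stream receives $\alpha/L$ data units per slot, where $\alpha\le K$ is specified below. The E-AP has one antenna and static channels. A full charging slot gives each transmitter energy $K/L$ and gives the receivers nothing. We take $L$ large in terms of $K$ and $\rho_0$. The constant $c$ is the minimum of the finitely many constants that arise below.

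Let $U(t)$ be the total backlog. If its expected average over the first $2T$ slots is at most $\bar U$, then

$$\mathbb E\{U(T')\}\le2\bar U\quad\text{for some deterministic }T'\in[T,2T). \tag{23}$$

### A. The static networks

Let $\rho_0>1/(1+K)$. Choose rational numbers $0<\gamma\le\min\{1,K\}$ and $0<\beta<1$, with $1/\beta$ an integer, so small that

$$\frac{1+\gamma}{1+K(1-\beta)}<\rho_0. \tag{24}$$

Split the links into a class A of $(1-\beta)L$ links and a class B of $n=\beta L$ links. Each link has the power levels $1$ and $1+\gamma$, and its rate is $1$ at either level.

Let $\mathcal F$ be a family of subsets of class B that contains all singletons and is closed under taking subsets. The set $\Pi$ permits any one of the following:

- a single class A link at level $1$;
- the links of a member of $\mathcal F$ at level $1$;
- any set of links at level $1+\gamma$.

Suppose that class B can be partitioned into $n/(2r)$ members of $\mathcal F$, where $r\ge1$ is real. Define $\alpha$ by

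$$\frac\alpha K+(1-\beta)\alpha+\frac{\beta\alpha}{2r}=1. \tag{25}$$

Then $K/(1+K)\le\alpha\le K/(1+K(1-\beta))$.

Activating all links together at level $1+\gamma$ shows that

$$\rho\big(\boldsymbol\lambda+(c/L)\mathbf 1\big)\le(\alpha+c)\Big(\frac{1+\gamma}K+\frac1L\Big).$$

By (24), this is at most $\rho_0$ for small $c$ and large $L$.

Now consider the rule that charges with probability $\alpha/K$, and uses each class A link and each part of the partition at level $1$ with probability $\alpha/L$. These probabilities sum to one by (25), and the rule is feasible in (5). Hence $E^{\rm opt}=E^\star\le P\alpha/K$.

**Lemma 5.** Let $c_1=\gamma\beta K/(2+2K)$, $\zeta\le c_1P/(4Kr)$ and $T=\lceil32r\bar U/c_1\rceil$. With probability at least $1/2$, a $(\zeta,\bar U)$-efficient controller on this network activates, at level $1$, a member of $\mathcal F$ with more than $r$ links during the first $2T$ slots.

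*Proof.* Take $T'$ from (23), and consider averages over the first $T'$ slots of one sample path. Write the average E-AP energy as $P(\alpha/K+\Delta)$, and let $u=U(T')/T'$.

Let $\alpha_A\le(1-\beta)\alpha$ and $\alpha_B\le\beta\alpha$ be the average amounts of data that the two classes deliver at level $1$. Put $f=\alpha-\alpha_A-\alpha_B\ge0$. The average amount delivered at level $1+\gamma$ is then $f-u$.

The batteries start empty, so energy balance gives $\alpha+K\Delta\ge\alpha-f+(1+\gamma)(f-u)$. Hence, on every path,

$$K\Delta+2u\ge\gamma f\ge0. \tag{26}$$

Let $\mathcal E$ be the event that no member of $\mathcal F$ with more than $r$ links is used at level $1$ before time $T'$. On $\mathcal E$, counting the time spent gives

$$\frac\alpha K+\Delta+\alpha_A+\frac{\alpha_B}r\le1.$$

Since $r\ge1$, we have $\alpha_A+\alpha_B/r\ge(1-\beta)\alpha+\beta\alpha/r-f$. Together with (25), this yields $f\ge\Delta+\beta\alpha/(2r)$.

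By (26) and $\gamma\le K$, we also have $\gamma\Delta\ge-2u$. Substituting both bounds in (26) gives

$$K\Delta+4u\ge\frac{\gamma\beta\alpha}{2r}\ge\frac{c_1}r\qquad\text{on }\mathcal E.$$

The left side is nonnegative on every path. Its mean is at most $K\zeta/P+8\bar U/T\le c_1/(2r)$. Markov's inequality gives $\Pr\{\mathcal E\}\le1/2$. ∎

### B. Proof of part 1

Let $r$ be an integer such that $2r$ divides $n$. Partition class B uniformly at random into blocks of size $2r$. Let $\mathcal F$ consist of all sets of size at most $r$ and all subsets of blocks. The family of networks is indexed by the partition.

Call a query *revealing* if its active links number more than $r$ and lie in one block. A fixed query is revealing with probability at most

$$\prod_{i=1}^r\frac{2r-i}{n-i}\le\Big(\frac{2r}n\Big)^r.$$

Suppose that the controller makes at most $Q$ queries per slot, and fix its random bits. Before the first revealing query, all its observations agree with those in the network without blocks. Its queries up to and including that one thus form an initial part of a sequence that does not depend on the partition. By the union bound, the probability of a revealing query within $2T$ slots is at most $2TQ(2r/n)^r$.

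By Lemma 5, this probability is at least $1/2$. Therefore

$$Q\ge\frac1{4T}\Big(\frac{\beta L}{2r}\Big)^r,\qquad T\le\frac{64r\bar U}{c_1},$$

which proves part 1.

### C. Proof of part 2

Lund and Yannakakis [18] proved that, for some $\kappa>0$, it is NP-hard to approximate the chromatic number $\chi$ of an $n$-vertex graph within a factor $n^\kappa$. We show that the assumed controller gives a randomized polynomial-time $O(\log n)$ approximation.

Given a graph, identify its vertices with class B and let $\mathcal F$ be its independent sets. Then $\Pi$ is described by a conflict graph on link–level pairs.

For each integer $1\le j\le n/2$, build the network with $r=n/(2j)$. Simulate the controller for $2T$ slots, with $\zeta=c_1P/(4Kr)$ and $T$ as in Lemma 5. Stop a run if it exceeds its time bound or takes an infeasible action. This takes polynomial time in total.

If $\chi\le n/2$, the run with $j=\chi$ finds an independent set of more than $n/(2\chi)$ vertices with probability at least $1/2$. If $\chi>n/2$, any single vertex is such a set. Repetition makes the failure probability exponentially small.

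Give the largest independent set found a new color, delete it, and repeat on the remaining graph. Once only a constant number of vertices remain, color them individually. Each round removes at least a fraction $1/(2\chi)$ of the vertices, so at most $2\chi\ln n+O(1)$ colors are used. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

### D. Proof of parts 3 and 4

Let $\alpha_0=K/(1+K)$ for part 3 and $\alpha_0=0$ for part 4. Choose $\alpha\in(\alpha_0,\rho_0K)$, and set

$$\pi=\frac{2K}L,\qquad r=\Big\lfloor\frac{(\alpha-\alpha_0)L}{8K}\Big\rfloor.$$

For large $L$, we have $\pi\le1$ and $r\ge1$. Take $\Pi=\{0,1\}^L$, and split the links uniformly at random into two blocks of size $L/2$. The data channel is *good* with probability $\pi$ and *bad* otherwise. The rates are as follows.

- In a good slot, all active links have rate $1$ if they number at most $r$ or lie in one block. Otherwise all rates are zero.
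- In a bad slot of part 3, an active link has rate $1$ if it is the only active link, and rate zero otherwise.
- In a bad slot of part 4, all rates are zero.

These rates satisfy (1) and (2). In part 3 the interference-free rates are constant, so (A1) holds.

For $\alpha'=K/(1+\pi)$, consider the rule that activates a uniformly chosen block in a fraction $\alpha'/K$ of the good slots and charges at all other times. It charges with probability $1-\pi\alpha'/K=\alpha'/K$, serves each link at rate $\alpha'/L$, and obeys energy balance. Hence

$$\rho\big(\boldsymbol\lambda+(c/L)\mathbf 1\big)\le(1+\pi)\frac{\alpha+c}K\le\rho_0$$

for small $c$ and large $L$.

Let $T=\lfloor8\bar U/(\alpha-\alpha_0)\rfloor+1$, and take $T'$ from (23), where expectations now include the random split. Define revealing queries as before. Let $\mathcal E$ be the event that none occurs before time $T'$. Let $T_g$ be the number of good slots and $T_c$ the time spent charging before $T'$.

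On $\mathcal E$, the delivered data is at most $\alpha_0T'+rT_g$. In part 4 this is immediate. In part 3, energy balance bounds the delivered data by $KT_c$, and counting time bounds it by $rT_g+T'-T_c$. Eliminating $T_c$ gives the claim. Since the backlog is nonnegative outside $\mathcal E$,

$$\mathbb E\{U(T')\}\ge T'\big((\alpha-\alpha_0)\Pr\{\mathcal E\}-r\pi\big)\ge T'(\alpha-\alpha_0)\Big(\Pr\{\mathcal E\}-\frac14\Big).$$

By (23) and the choice of $T$, this forces $\Pr\{\mathcal E\}<1/2$.

A fixed query is revealing with probability at most $2^{-r}$. Fix the random bits of the controller and the channel sequence, and apply the union bound as in part 1. This gives $2TQ\,2^{-r}>1/2$, that is, $Q>2^r/(4T)$. Since $r=\Theta(L)$ and $T=O(\bar U)$, parts 3 and 4 follow. ∎

## References

[1] M. Movahednasab, B. Makki, N. Omidvar, M. R. Pakravan, T. Svensson, and M. Zorzi, "An energy-efficient controller for wirelessly-powered communication networks," arXiv:1905.05958, 2019.

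[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[4] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[5] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, 2013.

[6] L. Huang, "Fast-convergent learning-aided control in energy harvesting networks," arXiv:1503.05665, 2015.

[7] V. B. Sukumaran and U. Mukherji, "Tradeoff of average power and average delay for a point-to-point link with fading," in *Proc. National Conference on Communications*, 2013.

[8] R. Rezaei, N. Omidvar, M. Movahednasab, M. R. Pakravan, S. Sun, and Y. L. Guan, "Efficient, fair and QoS-aware policies for wirelessly powered communication networks," arXiv:1909.07700, 2019.

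[9] X. He, C. You, Y. Yang, Z. Chen, Y. Shen, T. Q. S. Quek, and Y. Gao, "Energy-efficient online scheduling for wireless powered mobile edge computing networks," arXiv:2603.07984, 2026.

[10] G. Sharma, R. R. Mazumdar, and N. B. Shroff, "On the complexity of scheduling in wireless networks," in *Proc. ACM MobiCom*, 2006.

[11] L. Lin, X. Lin, and N. B. Shroff, "Low-complexity and distributed energy minimization in multihop wireless networks," *IEEE/ACM Trans. Netw.*, 2010.

[12] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," in *Proc. IEEE INFOCOM*, 1998.

[13] Y. Yi, A. Proutière, and M. Chiang, "Complexity in wireless scheduling: Impact and tradeoffs," in *Proc. ACM MobiHoc*, 2008.

[14] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

[15] E. Samuel-Cahn, "Comparison of threshold stop rules and maximum for independent nonnegative random variables," *Ann. Probab.*, 1984.

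[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[17] P. M. Jensen and B. Korte, "Complexity of matroid property algorithms," *SIAM J. Comput.*, 1982.

[18] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, 1994.
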